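\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of Yan's bound for the approximate inverse of a diagonally dominant positive matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a positive, row diagonally dominant matrix of order $n\ge3$ whose off-diagonal entries lie in $[m,M]$, where $m>0$, and let $S$ be the inverse of its diagonal part. We show that no entry of $T^{-1}-S$ exceeds
$M\max\{1,M/(2m)\}/[m^2(n-1)(n-2)]$
in absolute value. This implies the bound of Yan (2019), with its exact constant. The proof consists of estimating two rows of a linear system and subtracting.
\end{abstract}

\section{Introduction}

This note concerns matrices $T=(t_{i,j})_{n\times n}$ with $n\ge3$ for which
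\begin{equation}\label{class}
0<m\le t_{i,j}\le M\quad(i\ne j),\qquad
t_{i,i}\ge\sum_{j\ne i}t_{i,j}\quad(i=1,\dots,n).
\end{equation}
A natural approximation to $T^{-1}$ is
\[
S=\operatorname{diag}(1/t_{1,1},\dots,1/t_{n,n}).
\]
\citet{Yan} bounded the entries of $T^{-1}-S$ explicitly, by a quantity of order $n^{-2}$ for fixed $m$ and $M$. We give a short, self-contained proof of that theorem. The proof yields a smaller bound and uses nothing beyond \eqref{class}. In particular, it needs no symmetry, no upper bound on the diagonal and no restriction on $M/m$.

Estimates of this type are used to invert Fisher information matrices of growing dimension. \citet{SY} obtained one for positive definite matrices with negative off-diagonal entries. \citet{YX} treated symmetric matrices satisfying \eqref{class} with $t_{i,i}=\sum_{j\ne i}t_{i,j}$, using a rank-one correction of $S$, and \citet{Yan} follows their method. It starts from a recursion for the error matrix and shows that the recursion contracts the range of each row. The contraction factor is found by splitting the indices into two sets and maximizing two rational functions of the size of one set. A different route, for symmetric $T$, goes through the sharp bound of \citet{HLW} on the absolute row sums of $T^{-1}$. That bound has a long proof, and the resulting estimate does not always reach Yan's constant; see Section~\ref{discussion}.

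Two of our ingredients are borrowed. Examining the row in which a vector has its largest absolute entry is the classical argument behind the bound of \citet{Varah}. Comparing the largest and the smallest error, whose signs are fixed by one equation of the system, comes from \citet{YX} and \citet{Yan}. What we add is to estimate both rows through the unweighted sum of the errors, which then cancels. The recursion, the splitting and the maximizations are no longer needed.

\section{The error bound and its proof}

For a vector or a matrix, $\|\cdot\|$ denotes the largest absolute value of an entry. Put
\[
\theta=\min\Big\{1,\frac{2m}{M}\Big\}.
\]
The constant of \citet{Yan} is
\[
C(m,M)=\frac{2(n-2)m}{nM+(n-2)m}-\frac{(n-2)Mm}{[(n-2)m+M][(n-2)m+2M]}-\frac{M}{m(n-1)}.
\]
In that paper $m$ is the least off-diagonal entry, and $M$ is the largest of the off-diagonal entries and the excesses $\Delta_i=t_{i,i}-\sum_{j\ne i}t_{i,j}$.\footnote{There $T$ is tacitly symmetric, and only the entries with $i<j$ are listed. Without symmetry both triangles must be bounded, as in \eqref{class}. Indeed, if $\Delta_n=0$, multiplying the last row of $T$ by a small $\eta>0$ preserves the entries with $i<j$ and every $\Delta_i$, but multiplies the last column of $T^{-1}-S$ by $1/\eta$.}
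These values satisfy \eqref{class}, so \eqref{yan} below contains Theorem~1 of \citet{Yan}.

\begin{theorem}\label{main}
Let $n\ge3$ and let $T$ satisfy \eqref{class}. Then $T$ is invertible and
\begin{equation}\label{new}
\|T^{-1}-S\|\le\frac{M}{m^2(n-1)(n-2)\,\theta}.
\end{equation}
In particular, whenever $C(m,M)>0$,
\begin{equation}\label{yan}
\|T^{-1}-S\|\le\frac{M}{m^2(n-1)^2\,C(m,M)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $x\in\mathbb R^n$ and $y=Tx$. We claim that if $y$ has a zero entry and no two entries of opposite signs, then
\begin{equation}\label{claim}
\|y\|\ge(n-2)\,m\,\theta\,\|x\|.
\end{equation}
We may assume that $x\ne0$ and, changing the sign of $x$ if necessary, that $a:=\|x\|=x_\alpha$ for some $\alpha$. Let $x_\beta=-b$ be the smallest entry of $x$, and let $\sigma=\sum_kx_k$. Since $T$ is positive and $y$ has a zero entry, the entries of $x$ are not all positive. Hence $0\le b\le a$ and $\beta\ne\alpha$.

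In row $\alpha$, diagonal dominance and $x_k+a\ge0$ give
\begin{equation}\label{top}
y_\alpha\ge\sum_{k\ne\alpha}t_{\alpha,k}(x_k+a)\ge m\,[\sigma+(n-2)a].
\end{equation}
In row $\beta$, diagonal dominance gives $y_\beta\le\sum_{k\ne\beta}t_{\beta,k}(x_k-b)$. The term $k=\alpha$ is at most $M(a-b)=M(x_\alpha+x_\beta)$. Each of the other $n-2$ terms is at most $M(x_k+b)-2mb$, because $x_k-b$ is the difference of the nonnegative numbers $x_k+b$ and $2b$. Thus
\begin{equation}\label{bottom}
y_\beta\le M\,[\sigma+(n-2)b]-2(n-2)mb.
\end{equation}
Divide \eqref{top} by $m$ and \eqref{bottom} by $M$, and subtract. The sum $\sigma$ cancels:
\[
\frac{y_\alpha}{m}-\frac{y_\beta}{M}\ge(n-2)\Big[(a-b)+\frac{2m}{M}\,b\Big]\ge(n-2)\,\theta a.
\]
At most one of $y_\alpha$ and $-y_\beta$ is positive, so the left side is at most $\|y\|/m$. This proves \eqref{claim}.

The case $y=0$ of the claim shows that $T$ is invertible. Now let $x$ be column $j$ of $T^{-1}-S$. Then $y$ is column $j$ of $I-TS$, so
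\[
y_j=0,\qquad y_k=-t_{k,j}/t_{j,j}<0\quad(k\ne j).
\]
The claim therefore applies, with $\|y\|\le M/[(n-1)m]$, and gives \eqref{new}. Finally, \eqref{yan} follows from \eqref{new}, because $M\ge m$ implies
\[
C(m,M)<\frac{2(n-2)m}{nM+(n-2)m}\le\frac{n-2}{n-1}\cdot\frac{2m}{M+m}\le\frac{n-2}{n-1}\,\theta.\qedhere
\]
\end{proof}

Since \eqref{new} does not require $C(m,M)>0$, the rate $O(M^2/(m^3n^2))$, stated in Corollary~1 of \citet{Yan} for $M/m=o(n)$, needs no growth condition. The inequalities $\theta\ge m/M$ and $(n-1)(n-2)\ge2n^2/9$ give it in the following form.

\begin{corollary}
For every $n\ge3$ and every $T$ satisfying \eqref{class},
\[
\|T^{-1}-S\|\le\frac{9M^2}{2m^3n^2}.
\]
\end{corollary}

\section{Discussion}\label{discussion}

An example shows how much room is left in \eqref{new}. Let $t_{1,2}=t_{2,1}=M$, let the other off-diagonal entries equal $m$, and let every $\Delta_i$ vanish. Write $c=(n-2)m$. Then $t_{1,1}=c+M$, and $(1,-1,0,\dots,0)^\top$ is an eigenvector of $T$ with eigenvalue $c$. The $(1,1)$ and $(1,2)$ entries of $T^{-1}-S$ thus differ by $1/c-1/(c+M)$, whence
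\begin{equation}\label{lower}
\|T^{-1}-S\|\ge\frac{M}{2c(c+M)}.
\end{equation}
For $M\le2m$ the right side of \eqref{new} equals $M/[c(c+m)]$. In this range \eqref{new} is therefore optimal up to a factor $2+o(1)$ as $n\to\infty$.

For symmetric $T$ satisfying \eqref{class} with $n\ge3$, Theorem~1.1 of \citet{HLW} states that every absolute row sum of $T^{-1}$ is at most $(3n-4)/[2m(n-1)(n-2)]$. Applied to $T^{-1}-S=T^{-1}(I-TS)$, it gives
\begin{equation}\label{hlw}
\|T^{-1}-S\|\le\frac{3n-4}{2(n-1)}\cdot\frac{M}{m^2(n-1)(n-2)}.
\end{equation}
For fixed $m$ and $M$, the bounds \eqref{hlw} and \eqref{yan} are asymptotic to $M/(m^2n^2)$ times $3/2$ and $(M+m)/(2m)$, respectively. So \eqref{hlw} does not recover Yan's theorem when $M<2m$ and $n$ is large. For $M\ge3m$, however, it is smaller than \eqref{new}. Together with \eqref{lower}, it shows that the worst error over symmetric matrices has order $M/(m^2n^2)$ when $M/m=O(n)$. The row sum bound fails without symmetry \citep[Remark~1.2]{HLW}, and we have not determined the best dependence on $M/m$ in that case.

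\end{document}
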